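\documentclass[preprint,10pt]{elsarticle}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\xc}{\mathop{\mathrm{xc}}\nolimits}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\PM}{\mathrm{PM}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dS}{\mathsf{S}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dW}{\mathsf{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{The H-Free Extension Complexity of the TSP Beyond Comb Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avis and Tiwary proved that deleting a set $\HH$ of inequalities from the TSP
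polytope on $n$ cities leaves extension complexity $2^{\Omega(n/t)}$, provided
that no $(h,t)$-uniform comb inequality is deleted. We prove lower bounds that
do not require any comb to survive. If even one nontrivial facet of the
$p$-city polytope is not a contraction of a member of $\HH$, then what remains
is as hard, up to a factor $n^4$, as the entire TSP polytope on $n-p-28$
cities. Consequently, deleting all comb and clique tree inequalities lowers the
extension complexity by at most a polynomial factor, and deleting all
inequalities with integer coefficients up to $2^{n/35}$ still leaves
$2^{\Omega(n)}$. We also show that $\mathrm{P}\neq\mathrm{NP}$ holds if and
only if every polynomial-time separable class leaves complexity
$2^{\Omega(n)}$ for infinitely many $n$. Finally, we obtain the bound of Avis
and Tiwary when only an exponentially small fraction of each symmetry class of
uniform combs survives, and we show that its exponent is optimal for
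$h=\lfloor t/2\rfloor$. The lower bounds hold for semidefinite formulations as
well. Our main tool is an operation that splices any two nontrivial TSP facets
into one.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An extended formulation describes a polytope as the projection of the solution
set of a linear system, and the extension complexity of the polytope is the
least number of inequalities in such a system. For the traveling salesman
polytope $\TSP_n$, Fiorini et al.\ \cite{FMPTW} proved that this number is
superpolynomial. Rothvo{\ss} \cite{Rothvoss} raised the bound to
$2^{\Omega(n)}$ by proving it for the perfect matching polytope. Recent
preprints give the same bound for semidefinite formulations of perfect matching
\cite{OpenAI} and of the TSP \cite{PP}.

Since matching is an easy problem, such bounds say little about algorithms that
may also call a separation routine. For this reason Avis and Tiwary \cite{AT15}
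proposed to hand a set $\HH$ of valid inequalities to an oracle and to charge
only for the polyhedron $P_\HH$ defined by the remaining facets. The extension
complexity of $P_\HH$ is called the $\HH$-free extension complexity. They showed
that it is exponential for the TSP when $\HH$ consists of the subtour
inequalities. In \cite[Theorem 2]{AT17} they proved a lower bound of
$2^{\Omega(n/t)}$ for every $\HH$ that avoids the class $\CC_{h,t}$ of
$(h,t)$-uniform comb inequalities. This covers the $2$-matching and the simple
comb inequalities, and it is the strongest result of its kind that we know.

That theorem gives nothing once $\HH$ contains all comb inequalities, as the
clique tree inequalities \cite{GPu} and the domino-parity inequalities
\cite{Letchford} do. One could continue class by class, looking each time for a
known family of facets that survives. In this article we give an argument that
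needs no such family. Shrinking a path to a single city turns an inequality for
$\TSP_n$ into one for a smaller polytope $\TSP_p$. We call $\HH$
\emph{$p$-complete} if every facet of $\TSP_p$, other than nonnegativity, arises
in this way from a member of $\HH$. Our main result, Theorem~\ref{thm:main},
implies that
\[
 \xc(P_\HH)\;\geqslant\;\xc(\TSP_{n-p-28})/n^4
 \qquad\text{whenever $\HH$ is not $p$-complete.}
\]
Thus a formulation of size $s$ can supplement an oracle only if the inequalities
of the oracle already contract to a full description of the TSP on
$n-O(\log s)$ cities.

It follows that deleting all subtour, comb and clique tree inequalities saves at
most a polynomial factor over $\xc(\TSP_n)$ itself. The bound $2^{\Omega(n)}$
persists if we delete every inequality with integer coefficients up to
$2^{n/35}$, or every inequality of Chv\'atal rank up to $n/(70\log_2 n)$.

The aim set out in \cite{AT15} is to prove lower bounds for ever larger
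polynomial-time separable classes. Theorem~\ref{thm:oracle} treats all of them:
if $\mathrm{P}\neq\mathrm{NP}$, an assumption that is also necessary, then each
such class leaves complexity $2^{\Omega(n)}$ for infinitely many $n$. The direct
argument through the ellipsoid method only excludes formulations of polynomial
size that can be written down in polynomial time. Our bound is exponential, and
it applies to arbitrary formulations with real coefficients.

The hypothesis of Theorem~\ref{thm:main} is of a different kind from that of
\cite{AT17}, so we also return to the original setting. Theorem~\ref{thm:uniform}
contains the theorem of Avis and Tiwary as a special case. It also shows that,
under their hypothesis alone, the exponent $n/t$ cannot be improved in general.

All lower bounds are proved for linear and semidefinite formulations at once.
The preprints \cite{OpenAI,PP} are needed only to conclude that the semidefinite
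bounds are exponential.

Our main tool splices two facets of smaller TSP polytopes into one facet.
Compositions of TSP facets go back to Naddef and Rinaldi \cite{NR}; see also
Maurras and Nguyen \cite{MN}. Those constructions impose conditions on the
inequalities being composed. We need one that works for every pair of nontrivial
facets, and we can afford to leave most coefficients of the result unspecified.
The construction uses the diamond gadget of Papadimitriou and Steiglitz
\cite{PS}.

Section~\ref{sec:def} fixes the terminology and describes the graph used for
splicing. Section~\ref{sec:motivation} presents the idea in a simple case. The
splicing lemma is proved in Section~\ref{sec:tools}, and the theorems are derived
in Section~\ref{sec:applications}.

\section{Definitions}\label{sec:def}

For a convex set $Q$, let $\xc(Q)$ be the least number of inequalities in a
linear system whose solution set has $Q$ as an affine image. Equations are not
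counted. Let $\xc_{\mathrm{psd}}(Q)$ be the least order of a linear matrix
inequality with the same property. Throughout, $\mu$ stands for either measure.

We use the following standard rules. The value of $\mu$ does not increase under
affine images, affine preimages, or intersection with an affine subspace. It is
subadditive under intersection, and for nonempty $Q$ it is zero only if $Q$ is an
affine space. For nonempty polytopes $Q_i$, the construction of Balas
\cite{Balas} gives
\begin{equation}\label{eq:balas}
 \mu\Bigl(\mathrm{conv}\bigcup_i Q_i\Bigr)\leqslant\sum_i(\mu(Q_i)+1).
\end{equation}
Indeed, for either measure one homogenizes the $i$-th formulation with a
multiplier $\lambda_i\geqslant0$. Since $Q_i$ is bounded, it contributes only the
zero vector when $\lambda_i=0$.

\subsection{Facets of the TSP polytope}

We identify the tours of $K_n$ with their incidence vectors and write $\TSP_n$
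for their convex hull, always with $n\geqslant6$. Its affine hull $\Aff_n$ is
given by the degree equations $x(\delta(v))=2$ \cite{GP}. Here $\delta(S)$ is the
set of edges with exactly one end in $S$. For even $m$, the perfect matching
polytope of $K_m$ is denoted by $\PM_m$.

An inequality $c^\intercal x\geqslant\gamma$ is identified with its slack
$f(x)=c^\intercal x-\gamma$, regarded as an affine function on $\Aff_n$. It is
\emph{valid} if $f\geqslant0$ on $\TSP_n$, and a tour $x$ is \emph{tight} for it
if $f(x)=0$. Positive multiples of $f$ are \emph{equivalent} to $f$, and
membership in a set of inequalities is always understood up to equivalence. A
facet-defining inequality is called simply a \emph{facet}. The facets
$x_e\geqslant0$ are \emph{trivial}. The inequalities $x_e\leqslant1$ are examples
of nontrivial facets \cite{GP}. For a set $\HH$ of valid inequalities put
\[
 P_\HH=\{z\in\Aff_n: F(z)\geqslant0\text{ for every facet }F\notin\HH\}.
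\]
The \emph{$\HH$-free extension complexity} of $\TSP_n$ is $\xc(P_\HH)$.

A \emph{quadruple} is a sequence $a=(a_1,a_2,a_3,a_4)$ of distinct vertices, with
indices read modulo $4$. Let $\zeta_a$ be the vector with entries $+1$ on
$a_1a_2$ and $a_3a_4$, entries $-1$ on $a_2a_3$ and $a_4a_1$, and zeros
elsewhere. Adding $\zeta_a$ preserves all degrees, so
\[
 \Delta_af=f(x+\zeta_a)-f(x)=c_{a_1a_2}-c_{a_2a_3}+c_{a_3a_4}-c_{a_4a_1}
\]
depends only on $a$ and on the function $f$. We need four elementary facts.

\begin{enumerate}
\item[\textbf{(F1):}] An affine function that vanishes at all tight tours of a
facet $f$ is a real multiple of $f$. Hence a facet that is a nonnegative
combination of valid inequalities is equivalent to one of them.
\item[\textbf{(F2):}] A valid inequality that has a tight tour is a sum of
facets.
\item[\textbf{(F3):}] If $f$ is a nontrivial facet, then every edge lies in a
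tour that is tight for $f$.
\item[\textbf{(F4):}] For every facet $f$ there is a quadruple $a$ with
$\Delta_af>0$.
\end{enumerate}

Fact (F1) holds because the tight tours span a hyperplane of $\Aff_n$, and (F2)
is Farkas' lemma. If (F3) failed for an edge $e$, then $x_e$ would be equivalent
to $f$ by (F1). For (F4), note that rotating $a$ by one step changes the sign of
$\Delta_af$. If all $\Delta_af$ vanish, then $\pi_u=(c_{uv}+c_{uw}-c_{vw})/2$ does
not depend on $v$ and $w$. Then $c_{uv}=\pi_u+\pi_v$, so $f$ is constant on
$\Aff_n$ and is not a facet.

By Farkas' lemma and (F1), a facet is implied by a finite set $\HH$ only if it
belongs to $\HH$. Our definition of $P_\HH$ therefore agrees with that of
\cite{AT15}, where all implied facets are deleted.

\subsection{Comb inequalities}

A \emph{comb} consists of a handle $H$ and an odd number $k\geqslant3$ of pairwise
disjoint teeth $T_1,\dots,T_k$. These are sets of vertices, and each tooth meets
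both $H$ and its complement. The comb inequality
\begin{equation}\label{eq:comb}
 x(\delta(H))+\sum_{i=1}^k x(\delta(T_i))\geqslant3k+1
\end{equation}
is a facet \cite{GP}. Following \cite{AT17}, a comb is \emph{$(h,t)$-uniform} if
every tooth has $t$ vertices, exactly $h$ of which are in the handle. We write
$\CC_{h,t}$ for the set of the corresponding inequalities.

\subsection{Contractions}

Let $6\leqslant p<n$, and let $R$ be a path in $K_n$ with $n-p+1$ vertices and
with ends $r',r''$. Shrink $R$ to a single vertex $r$ and identify the result
with $K_p$ in any way. For $x\in\Aff_p$, let $\iota_R(x)\in\Aff_n$ have value $1$
on the edges of $R$, value $x_{uv}$ on each edge $uv$ disjoint from $R$, value
$x_{ru}/2$ on $r'u$ and on $r''u$ for each $u$ outside $R$, and value $0$
elsewhere.

If $x$ is a tour, then $\iota_R(x)$ is the midpoint of the two tours obtained by
inserting $R$ in place of $r$. So if $F$ is valid for $\TSP_n$, then
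$F\circ\iota_R$ is valid for $\TSP_p$. We call it a \emph{contraction} of $F$.
Each of its edge coefficients is a coefficient of $F$ or the average of two of
them. A set $\HH$ is \emph{$p$-complete} if every nontrivial facet of $\TSP_p$ is
equivalent to a contraction of a member of $\HH$.

\subsection{Diamonds and splice graphs}

We consider spanning subgraphs of a complete graph in which some edges are
declared \emph{forced}. A tour is \emph{admissible} if it lies in the subgraph
and uses all forced edges. A \emph{diamond} \cite{PS} is an induced subgraph
consisting of a six-cycle $\dN,\dE,v,\dS,\dW,u$ and the chord $uv$. The edges
$\dN\dE$ and $\dS\dW$ are forced, and $u$ and $v$ have no neighbors outside the
diamond.

Let $p,q\geqslant6$. Choose a quadruple $a$ and a \emph{root} $r\notin a$ in
$K_p$, and a quadruple $b$ and a root $s\notin b$ in a disjoint $K_q$. The
\emph{splice graph} $G$ is built as follows.

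\begin{enumerate}
\item Replace $r$ by two nonadjacent copies $r',r''$, each joined to the other
$p-1$ vertices of $K_p$. Call the resulting vertex set $V_1$. Obtain $V_2$ from
$K_q$ in the same way, with copies $s',s''$ of $s$.
\item Add two vertices $o_1,o_2$ and the forced edges $r's'$, $r''o_1$ and
$s''o_2$.
\item Add four diamonds $D_1,\dots,D_4$. Add the edges $o_1\dW_i$ and $\dE_io_2$
for all $i$, and $\dE_i\dW_j$ for $1\leqslant i<j\leqslant4$.
\item Add the edges $\dN_ia_i$, $\dN_ib_i$ and $\dS_i\dS_{i+1}$ for all $i$
modulo $4$.
\end{enumerate}

The graph $G$ has $n=p+q+28$ vertices, and we regard it as a subgraph of $K_n$.

\section{Motivation}\label{sec:motivation}

Deleting facets is easy to analyze when the facets are indexed by pairs. Let $P$
and $Q$ be polytopes with the origin in their interiors, and with facets
$c_i^\intercal x\leqslant1$ and $d_j^\intercal y\leqslant1$. Their free sum is the
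convex hull of $P\times\{0\}$ and $\{0\}\times Q$. It has one facet
$c_i^\intercal x+d_j^\intercal y\leqslant1$ for each pair $(i,j)$.

\begin{proposition}
Let $Z$ be obtained from the free sum by deleting facets. If some index $i$
occurs in no deleted pair $(i,j)$, then $\mu(Z)\geqslant\mu(Q)$.
\end{proposition}
\begin{proof}
Fix $x^0\in P$ with $c_i^\intercal x^0=1$. If $y\in Q$, then $(x^0/2,y/2)$ is in
the free sum and hence in $Z$. Conversely, if $(x^0/2,y/2)\in Z$, then the facets
$(i,j)$ give $d_j^\intercal y\leqslant1$ for all $j$. So $Q$ is an affine preimage
of $Z$.
\end{proof}

We would like to argue in the same way with $P=\TSP_p$ and $Q=\TSP_q$. It is easy
to embed the product of these polytopes in a larger TSP polytope, but a facet of
a product involves only one factor. The diamonds in the splice graph tie the two
factors together. They provide four edges $\dS_i\dS_{i+1}$ that either side may
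borrow, and this forces certain facets to give equal weight to both sides.

\section{Main Tools}\label{sec:tools}

\subsection{Bounds for the whole polytope}

The following known results are the only lower bounds that we import. For
$\mu=\xc$ they are due to Rothvo{\ss} \cite{Rothvoss}. For
$\mu=\xc_{\mathrm{psd}}$, the bound for matching is proved in \cite{OpenAI}. The
bound for the TSP follows from it by the reduction of Yannakakis
\cite{Yannakakis}, and also from \cite[Main Theorem 5]{PP}.

\begin{proposition}\label{prop:known}
We have $\mu(\PM_m)\geqslant2^{\Omega(m)}$ for even $m$, and
$\mu(\TSP_n)\geqslant2^{\Omega(n)}$.
\end{proposition}

In the other direction, one more city costs only a polynomial factor.

\begin{proposition}\label{prop:growth}
$\mu(\TSP_{m+1})\leqslant m^2\mu(\TSP_m)$.
\end{proposition}
\begin{proof}
Every tour of $K_{m+1}$ arises by inserting the last vertex into an edge $e$ of a
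tour of $K_m$. For fixed $e$, the convex hull of these tours is an affine image
of the face $x_e=1$ of $\TSP_m$. Now \eqref{eq:balas} gives
$\mu(\TSP_{m+1})\leqslant\binom m2(\mu(\TSP_m)+1)\leqslant m^2\mu(\TSP_m)$.
\end{proof}

\subsection{Tours of the splice graph}

\begin{lemma}[\cite{PS}]\label{lem:diamond}
In a graph with more than six vertices, the edges that an admissible tour uses
inside a diamond form either the path $\dN,\dE,v,u,\dW,\dS$ or the path
$\dW,\dS,v,u,\dN,\dE$.
\end{lemma}
\begin{proof}
A tour that avoids $uv$ would contain the six-cycle. So the tour uses $uv$, one
of $u\dN,u\dW$, and one of $v\dE,v\dS$. The pairs $\{u\dN,v\dE\}$ and
$\{u\dW,v\dS\}$ close a four-cycle with a forced edge. The other two pairs give
the stated paths.
\end{proof}

We call the diamond \emph{vertical} in the first case and \emph{horizontal} in
the second. The tour leaves a vertical diamond exactly at $\dN$ and $\dS$, and a
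horizontal one exactly at $\dW$ and $\dE$.

In the splice graph, let $L$ be the path that starts with $r'',o_1$, traverses
$D_1,\dots,D_4$ horizontally in this order, and ends with $o_2,s''$. A
\emph{plain tour} $T$ consists of $L$, the edge $r's'$, a Hamiltonian
$r'$--$r''$ path in $V_1$, and a Hamiltonian $s'$--$s''$ path in $V_2$. Merging
the copies of each root turns the last two paths into tours $x(T)$ of $K_p$ and
$y(T)$ of $K_q$. Every pair of tours arises from exactly four plain tours.

Suppose that a plain tour $T$ uses the edge $a_ia_{i+1}$. We may let $L$ skip
$D_i$ and $D_{i+1}$, and replace $a_ia_{i+1}$ by the path
\[
 a_i,\ \dN_i,\dots,\dS_i,\ \dS_{i+1},\dots,\dN_{i+1},\ a_{i+1},
\]
which traverses these two diamonds vertically. The result is an admissible tour
$T'$, which we call the \emph{detour} of $T$ at $a_ia_{i+1}$. Detours at
$b_ib_{i+1}$ are defined in the same way. In both cases we put $x(T')=x(T)$ and
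$y(T')=y(T)$.

\begin{lemma}\label{lem:tours}
Every admissible tour of the splice graph is a plain tour or a detour of a plain
tour.
\end{lemma}
\begin{proof}
The second tour edge at $o_1$ enters a horizontal diamond at $\dW$. From there the
tour runs through horizontal diamonds in increasing order until it reaches $o_2$.
This path contains every horizontal diamond. Otherwise let $D_j$ be the first one
that it misses. The tour joins $\dW_j$ to $o_1$ or to $\dE_i$ for a horizontal
$D_i$ with $i<j$, which puts $D_j$ on the path after all.

If $D_i$ is vertical, then the tour joins $\dS_i$ to $\dS_{i-1}$ or $\dS_{i+1}$,
and that diamond is vertical too. So the vertical diamonds come in cyclically
consecutive pairs. Since some diamond is horizontal, there is at most one pair.
If there is none, then the tour leaves $V_1$ only at $r',r''$ and leaves $V_2$
only at $s',s''$, so it is plain.

Suppose that $D_i$ and $D_{i+1}$ are vertical. The tour has an even number of
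edges in $\delta(V_1)$. These are $r's'$, $r''o_1$, and possibly $\dN_ia_i$ and
$\dN_{i+1}a_{i+1}$. Hence $\dN_i,\dN_{i+1}$ are joined either to $a_i,a_{i+1}$ or
to $b_i,b_{i+1}$. By symmetry assume the former. The tour does not use
$a_ia_{i+1}$, since this would close a short cycle. Replace the path through the
two diamonds by that edge, and return the diamonds to $L$. This gives an
admissible tour with no vertical diamond. It is plain, and the original tour is
its detour.
\end{proof}

Define an affine map $\psi:\Aff_p\times\Aff_q\to\Aff_n$ as follows. The vector
$\psi(x,y)$ has value $1$ on $L$ and on $r's'$. It has value $x_{uv}$ on each edge
$uv$ of $K_p-r$, and value $x_{ru}/2$ on $r'u$ and on $r''u$. On the edges inside
$V_2$ it is defined from $y$ in the same way, and it is $0$ elsewhere. The
following properties are immediate.

\begin{enumerate}
\item[\textbf{(P1):}] For tours $x$ and $y$, the point $\psi(x,y)$ is the average
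of the four plain tours $T$ with $x(T)=x$ and $y(T)=y$. Hence
$\psi(\TSP_p\times\TSP_q)\subseteq\TSP_n$.
\item[\textbf{(P2):}] For a tour $y$ we have
$\psi(\cdot,y)=(\iota_{R_1}+\iota_{R_2})/2$. Here $R_1$ and $R_2$ consist of
$r's'$, one of the two $s'$--$s''$ paths corresponding to $y$, and $L$.
\item[\textbf{(P3):}] If a quadruple $a'$ of $K_p$ avoids $r$, then
$\psi(x+\zeta_{a'},y)=\psi(x,y)+\zeta_{a'}$. The same holds in the second argument
for quadruples of $K_q$ that avoid $s$.
\end{enumerate}

\subsection{Splicing two facets}

The next lemma is the core of the article.

\begin{lemma}\label{lem:splice}
Let $f$ and $g$ be nontrivial facets of $\TSP_p$ and $\TSP_q$ with
$\Delta_af=\Delta_bg\neq0$, and let $n=p+q+28$. For any roots $r\notin a$ and
$s\notin b$, there is a facet $F$ of $\TSP_n$ such that
\[
 F(\psi(x,y))=f(x)+g(y)\qquad\text{for all }x\in\Aff_p,\ y\in\Aff_q.
\]
\end{lemma}
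\begin{proof}
We construct a valid inequality with this property, and then show that one of the
facets in its decomposition inherits the property.

Write $f(x)=c^\intercal x-\gamma$ and $g(y)=d^\intercal y-\gamma'$. By adding to
$g$ multiples of the degree equations at $b_2$, $b_3$ and $b_4$, in this order, we
can arrange that $d_{b_ib_{i+1}}=c_{a_ia_{i+1}}$ for $i=1,2,3$. Since
$\Delta_af=\Delta_bg$, the equality then holds for $i=4$ as well.

Define weights $w$ on $K_n$. The edges of $G$ inside $V_1$ and $V_2$ inherit their
weights from $c$ and $d$, the edge $\dS_i\dS_{i+1}$ gets weight $c_{a_ia_{i+1}}$,
and all other edges get weight $0$. A detour on either side then has the same
weight as the plain tour it comes from. Put
\[
 F_0(z)=w^\intercal z-\gamma-\gamma'
  +M\Bigl(\sum_{e\notin G}z_e+\sum_{e\text{ forced}}(1-z_e)\Bigr).
\]
By Lemma~\ref{lem:tours}, every admissible tour $T$ satisfies
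\begin{equation}\label{eq:F0}
 F_0(T)=f(x(T))+g(y(T))\geqslant0.
\end{equation}
On every other tour the bracket is at least $1$, so $F_0$ is valid when $M$ is
large enough. By (P1) we have $F_0(\psi(x,y))=f(x)+g(y)$ for all pairs of tours,
and hence on all of $\Aff_p\times\Aff_q$.

Call an admissible tour $T$ \emph{good} if $f(x(T))=g(y(T))=0$. Good tours exist,
and by \eqref{eq:F0} they are tight for $F_0$. By (F2) we can write
$F_0=F_1+\dots+F_l$ with facets $F_k$. Each $F_k$ vanishes at every good tour.

Fix $k\geqslant1$, and fix tours $x^0$ and $y^0$ that are tight for $f$ and $g$. By
(P1), $F_k(\psi(x,y))=0$ whenever $x$ and $y$ are tours tight for $f$ and $g$. So
(F1) gives numbers $\alpha_k,\beta_k$ with $F_k(\psi(\cdot,y^0))=\alpha_kf$ and
$F_k(\psi(x^0,\cdot))=\beta_kg$. As $F_k\circ\psi$ is affine and vanishes at
$(x^0,y^0)$,
\[
 F_k(\psi(x,y))=\alpha_kf(x)+\beta_kg(y).
\]
Summing over $k$ shows that $\sum_k\alpha_k=1$. Moreover, (P3) gives
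\begin{equation}\label{eq:delta}
 \Delta_aF_k=\alpha_k\Delta_af,\qquad\Delta_bF_k=\beta_k\Delta_bg.
\end{equation}

We claim that $\Delta_aF_k=\Delta_bF_k$. Let $\omega$ be a coefficient vector of
$F_k$, and put $\theta_i=\omega(\dN_ia_i)-\omega(\dN_ib_i)$. By (F3), for each $i$
there is a good plain tour that uses both $a_ia_{i+1}$ and $b_ib_{i+1}$. Its
detours at these two edges are good, so $F_k$ vanishes at both. The first detour
uses $\dN_ia_i$, $\dN_{i+1}a_{i+1}$ and $b_ib_{i+1}$. The second uses $\dN_ib_i$,
$\dN_{i+1}b_{i+1}$ and $a_ia_{i+1}$ instead, and they agree on all other edges.
Therefore
\[
 \omega(a_ia_{i+1})-\omega(b_ib_{i+1})=\theta_i+\theta_{i+1}
 \qquad(i=1,2,3,4).
\]
Add these four equations with alternating signs. The right-hand sides cancel, and
the claim follows.

The claim and \eqref{eq:delta} give $\alpha_k=\beta_k$ for every $k$. Some
$\alpha_k$ is positive, and $F=F_k/\alpha_k$ is the required facet.
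\end{proof}

For quadruples $a$ and $b$, let $\psi_{a,b}$ denote the map $\psi$ in which each
root is the first vertex outside its quadruple, and the vertices of $G$ are
numbered in the order of construction. We call a facet $F$ of $\TSP_n$ a
\emph{splice} of $f$ and $g$ if
\[
 F(\psi_{a,b}(x,y))=f(x)+\lambda g(y)
\]
identically, for some $a$, $b$ and $\lambda>0$. We can now imitate the argument of
Section~\ref{sec:motivation}.

\begin{lemma}\label{lem:transfer}
Let $n=p+q+28$, and let $Q$ be convex with $\TSP_n\subseteq Q\subseteq P_\HH$. Let
$f$ be a nontrivial facet of $\TSP_p$, and let $\GG$ be a nonempty set of
nontrivial facets of $\TSP_q$. Suppose that $\HH$ contains no splice of $f$ and a
member of $\GG$. Then there is a convex set $Q'$ with
$\TSP_q\subseteq Q'\subseteq\Aff_q$ that satisfies $y\geqslant0$ and all
inequalities in $\GG$, and for which $\mu(Q')\leqslant q^4\mu(Q)$.
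\end{lemma}
\begin{proof}
By (F4), choose $a$ with $\Delta_af>0$. Fix a tour $x^0$ that is tight for $f$, and
put
\[
 Q'=\{y\in\Aff_q:\ y\geqslant0,\ \psi_{a,b}(x^0,y)\in Q
      \text{ for every quadruple }b\}.
\]
This set contains $\TSP_q$ by (P1). Let $g\in\GG$. By (F4) there are $b$ and
$\lambda>0$ with $\Delta_b(\lambda g)=\Delta_af$. Let $F$ be the facet given by
Lemma~\ref{lem:splice} for $f$ and $\lambda g$. It is not in $\HH$, so it is
nonnegative on $Q$. Hence $\lambda g(y)=F(\psi_{a,b}(x^0,y))\geqslant0$ for every
$y\in Q'$.

The set $Q$ spans $\Aff_n$ and satisfies $F\geqslant0$, so it is not an affine
space and $\mu(Q)\geqslant1$. Thus
$\mu(Q')\leqslant q(q-1)(q-2)(q-3)\mu(Q)+\binom q2\leqslant q^4\mu(Q)$.
\end{proof}

\section{Applications}\label{sec:applications}

We apply Lemma~\ref{lem:transfer} twice, first with all nontrivial facets of
$\TSP_q$ and then with those through one vertex. The last subsection returns to
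uniform combs.

\subsection{$\HH$-free extension complexity}

\begin{theorem}\label{thm:main}
Let $p\geqslant6$ and $q=n-p-28\geqslant6$. If a set $\HH$ of valid inequalities for
$\TSP_n$ is not $p$-complete, then
\[
 \mu(P_\HH)\;\geqslant\;\frac{\mu(\TSP_q)}{q^4}
 \;\geqslant\;\frac{\mu(\TSP_n)}{n^{2p+60}}.
\]
In particular $\mu(P_\HH)\geqslant2^{\Omega(n-p)}$. The same bounds hold for every
convex set $Q$ with $\TSP_n\subseteq Q\subseteq P_\HH$.
\end{theorem}
\begin{proof}
Let $f$ be a nontrivial facet of $\TSP_p$ that is not equivalent to a contraction
of a member of $\HH$. Let $F$ be a splice of $f$ and any facet $g$, and let $y^0$
be a tour that is tight for $g$. By (P2),
\[
 f=F(\psi_{a,b}(\cdot,y^0))
  =\tfrac12\,F\circ\iota_{R_1}+\tfrac12\,F\circ\iota_{R_2}.
\]
Both contractions are valid, so $f$ is equivalent to one of them by (F1). Hence
$F\notin\HH$.

We may therefore apply Lemma~\ref{lem:transfer} with $\GG$ the set of all
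nontrivial facets of $\TSP_q$. Then $Q'=\TSP_q$, which gives the first inequality.
The second follows by applying Proposition~\ref{prop:growth} $p+28$ times. The
exponential bound follows from the first inequality and
Proposition~\ref{prop:known}.
\end{proof}

Read in the other direction, the theorem says that there is an absolute constant
$C$ with the following property. If $\mu(P_\HH)\leqslant s$, where $s\geqslant2$,
then $\HH$ is $p$-complete for all $6\leqslant p\leqslant n-C\log s$.

To apply the theorem to a given class, it is enough to exhibit one facet that is
not a contraction of any member of the class.

\subsubsection*{Inequalities with bounded coefficients}

We need facets whose coefficients cannot be made small. Splicing provides them.

\begin{lemma}\label{lem:large}
For every $j\geqslant1$ there are a nontrivial facet $f_j$ of $\TSP_{34j-28}$ and
quadruples $a',a$ with $\Delta_{a'}f_j=1$ and $\Delta_af_j=2^j$.
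\end{lemma}
\begin{proof}
For a trivial facet all nonzero values of $\Delta$ have the same absolute value, so
nontriviality will be automatic. On six vertices, the comb with handle
$\{u_1,u_2,u_3\}$ and teeth $\{u_i,v_i\}$ gives a facet equivalent to
\[
 g(y)=4-y_{u_1u_2}-y_{u_2u_3}-y_{u_1u_3}-y_{u_1v_1}-y_{u_2v_2}-y_{u_3v_3}.
\]
For $b=(v_1,v_2,u_2,u_1)$ and $b'=(v_1,u_2,v_2,u_1)$ we have $\Delta_bg=1$ and
$\Delta_{b'}g=2$. So we can take $f_1=g$.

Given $f_j$, $a'$ and $a$, choose a root $r$ outside both quadruples. For $j=1$
take $u_3$; for $j\geqslant2$ there are at least $40$ vertices to choose from.
Apply Lemma~\ref{lem:splice} to $f_j$ and a new copy of $2^jg$, with quadruples
$a,b$ and with $s=u_3$. This gives a facet $f_{j+1}$ on $34(j+1)-28$ vertices. By
(P3), $\Delta_{a'}f_{j+1}=1$ and $\Delta_{b'}f_{j+1}=2^{j+1}$.
\end{proof}

\begin{corollary}\label{cor:coeff}
Suppose that every member of $\HH$ can be written with integer edge coefficients
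of absolute value at most $B$, where $B\geqslant1$. Let
$j=\lfloor\log_2B\rfloor+4$, and assume that $n\geqslant34j+6$. Then
\[
 \mu(P_\HH)\;\geqslant\;\mu(\TSP_{n-34j})/n^4\;\geqslant\;\mu(\TSP_n)/n^{68j+4}.
\]
In particular, if $B\leqslant2^{n/35}$ then $\mu(P_\HH)\geqslant2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
A contraction of a member of $\HH$ has half-integer coefficients in $[-B,B]$. Its
nonzero values of $|\Delta|$ lie between $1/2$ and $4B$, so the ratio of any two of
them is at most $8B<2^j$. It is therefore not equivalent to $f_j$, and
Theorem~\ref{thm:main} applies with $p=34j-28$. The second inequality is
Proposition~\ref{prop:growth}. If $B\leqslant2^{n/35}$, then
$n-34j\geqslant n/35-136$.
\end{proof}

\subsubsection*{Comb and clique tree inequalities}

\begin{corollary}
If $\HH$ consists of all subtour, comb and clique tree inequalities, then
\[
 \mu(P_\HH)\geqslant\mu(\TSP_n)/n^{O(1)}\geqslant2^{\Omega(n)}.
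\]
\end{corollary}
\begin{proof}
Subtour inequalities have coefficients in $\{0,1\}$, and the coefficients in
\eqref{eq:comb} are at most $3$. A clique tree inequality \cite{GPu} counts the
edges inside each of several disjoint handles and inside each of several disjoint
teeth, so its coefficients are at most $2$. Apply Corollary~\ref{cor:coeff} with
$B=3$.
\end{proof}

The same proof applies to every subset of this class. It therefore also sharpens
the bounds of \cite{AT17} for $2$-matching and simple comb inequalities to within
a polynomial factor of $\mu(\TSP_n)$.

\subsubsection*{Inequalities of bounded Chv\'atal rank}

\begin{corollary}
If $\HH$ consists of all facets of Chv\'atal rank at most $n/(70\log_2n)$ with
respect to the subtour relaxation, then $\mu(P_\HH)\geqslant2^{\Omega(n)}$.
\end{corollary}
\begin{proof}
Let $d=\binom n2$. The Chv\'atal closure of a polytope given by an integer system
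$Ax\leqslant b$ in $d$ variables is described by that system and the cuts
$\lambda^\intercal Ax\leqslant\lfloor\lambda^\intercal b\rfloor$, where
$\lambda^\intercal A$ is integral, $0\leqslant\lambda_i<1$, and at most $d$ entries
of $\lambda$ are nonzero. To see this standard fact, take a basic optimal dual
solution for the left-hand side of a cut and remove its integer part. So each round
multiplies the largest coefficient by at most $d$.

The $k$-th closure of the subtour relaxation thus has a finite description with
integer coefficients of absolute value at most $d^k$. By Farkas' lemma and (F1),
each facet of rank at most $k$ is equivalent to a member of that description. For
$k\leqslant n/(70\log_2n)$ we have $d^k\leqslant2^{n/35}$, and
Corollary~\ref{cor:coeff} applies.
\end{proof}

Again the proof applies to every subclass. This covers all domino-parity
inequalities, which are cuts of rank one \cite{Letchford}. Their simple version
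was mentioned, but not treated, in \cite{AT17}.

\subsection{Efficiently separable classes}

A \emph{class} is a sequence $(\HH_n)$, where $\HH_n$ is a set of valid
inequalities for $\TSP_n$. It is \emph{separable} if there is a polynomial-time
algorithm that, given a rational $z\in\Aff_n$, either returns an inequality valid
for $\TSP_n$ and violated by $z$, or correctly reports that $z$ satisfies $\HH_n$.
The returned inequality need not belong to $\HH_n$. A class is an \emph{NP class}
if its members are given by integer data of length polynomial in $n$ and these
encodings form a language in NP. The comb inequalities are an NP class, although
finding a violated one is NP-hard \cite{FD}.

For separable classes we need a hard family of facets that are all tight at one
explicit tour. Walter and Weltge \cite{WW} observed that some vertex cones of TSP
polytopes have superpolynomial extension complexity. We obtain the form that we
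need from the graph used in \cite{PS} to show that finding a second Hamiltonian
cycle is hard.

\begin{lemma}\label{lem:cone}
Let $q=6p$. There is a tour $y^*$ of $K_q$, computable in polynomial time, with the
following property. If a convex set $Q'$ with $\TSP_q\subseteq Q'\subseteq\Aff_q$
satisfies all facets that are tight at $y^*$, then $\mu(Q')\geqslant\mu(\TSP_p)$.
\end{lemma}
\begin{proof}
Take $p$ diamonds. Add the edges $\dS_i\dN_{i+1}$ for $i$ modulo $p$, and all edges
between $\{\dE_i,\dW_i\}$ and $\{\dE_j,\dW_j\}$ for $i\neq j$. If one diamond is
vertical in an admissible tour, then so is the next, and hence all are. There is
exactly one such tour, which we call $y^*$. It is the only admissible tour that
uses $e^*=\dS_1\dN_2$. Let $Y$ be the convex hull of the other admissible tours, in
which all diamonds are horizontal. Shrinking the diamonds is a linear map from $Y$
onto $\TSP_p$.

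Let $\Lambda$ be the affine space given by $y_e=1$ on the forced edges, and $y_e=0$
on $e^*$ and on all edges outside the graph. It suffices to show that
$Q'\cap\Lambda=Y$. Clearly $Y\subseteq Q'\cap\Lambda$. Let $y\in Q'\cap\Lambda$. For
small $\eta>0$, the point $z=(1-\eta)y^*+\eta y$ satisfies every facet, so it lies
in $\TSP_q$. It is $1$ on the forced edges and $0$ outside the graph, so it is a
convex combination of admissible tours. The weight of $y^*$ in this combination is
$z_{e^*}=1-\eta$. Hence $y\in Y$.
\end{proof}

\begin{theorem}\label{thm:oracle}
There is an absolute constant $\varepsilon>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $\mathrm{P}\neq\mathrm{NP}$ if and only if every separable class
satisfies $\mu(P_{\HH_n})\geqslant2^{\varepsilon n}$ for infinitely many $n$.
\item[(b)] If $\mathrm{NP}\neq\mathrm{coNP}$, then for every NP class and every
$\eta>0$ we have $\mu(P_{\HH_n})\geqslant\mu(\TSP_n)/2^{n^\eta}$ for infinitely
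many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use the polynomial-time equivalence of separation and linear optimization
for well-described polyhedra \cite[Theorem 6.4.9]{GLS}. If
$\mathrm{P}=\mathrm{NP}$, it shows that the class of all facets is separable. For
this class $P_{\HH_n}=\Aff_n$, so $\mu(P_{\HH_n})=0$.

For the converse, choose $c>0$ with $\mu(\TSP_p)\geqslant2^{cp}$ for all large $p$,
and put $\varepsilon=c/8$. Suppose that a separable class has
$\mu(P_{\HH_n})<2^{\varepsilon n}$ for all large $n$. Let $p$ be large, $q=6p$ and
$n=7p+28$. Then $q^4\mu(P_{\HH_n})<\mu(\TSP_p)$.

Let $\GG$ be the set of nontrivial facets of $\TSP_q$ that are tight at $y^*$. It
is nonempty, since it contains $y_e\leqslant1$ for each edge $e$ of $y^*$. Let $f$
be any nontrivial facet of $\TSP_p$. Then $\HH_n$ contains a splice $F$ of $f$ and
some $g\in\GG$, since otherwise Lemmas~\ref{lem:transfer} and \ref{lem:cone} would
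give $\mu(\TSP_p)\leqslant q^4\mu(P_{\HH_n})$. As $g(y^*)=0$, there are $a$ and $b$
with
\begin{equation}\label{eq:pullback}
 F(\psi_{a,b}(x,y^*))=f(x)\qquad\text{for all }x\in\Aff_p.
\end{equation}

We can now separate over $\TSP_p$. Given a rational $x$, first check the degree
equations and nonnegativity. Then run the algorithm of the class on
$\psi_{a,b}(x,y^*)$ for each of the at most $n^8$ pairs $(a,b)$. If a call returns
an inequality $F'$, then $F'(\psi_{a,b}(\cdot,y^*))$ is violated by $x$, and it is
valid for $\TSP_p$ by (P1). If no call does, then $x$ satisfies every nontrivial
facet by \eqref{eq:pullback}, so $x\in\TSP_p$. This takes polynomial time. Hence
the TSP can be solved in polynomial time, and $\mathrm{P}=\mathrm{NP}$.

(b) Suppose that the bound fails for all large $n$. Fix an integer
$k>\max(1,1/\eta)$ and put $n=p^k$. For large $p$ we have
$n^{2p+60}\leqslant2^{n^\eta}$, so $\HH_n$ is $p$-complete by
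Theorem~\ref{thm:main}. Thus $\TSP_p$ is described by the degree equations,
nonnegativity, and the contractions of members of $\HH_n$.

A graph on $p$ vertices is non-Hamiltonian exactly when this system becomes
infeasible after setting $x_e=0$ on the non-edges. By Helly's theorem, at most
$\binom p2+1$ of the contractions are needed for infeasibility. We can guess these
members of $\HH_n$, their NP certificates, and the paths and vertex
identifications, and then verify infeasibility by linear programming. Since all
contractions are valid, no Hamiltonian graph passes this test. So non-Hamiltonicity
is in NP, and $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

Neither algorithm uses the extended formulation, which is why it need not be
computable or even rational. The last paragraph of the proof is the argument of
Karp and Papadimitriou \cite{KP}, who showed that no NP class describes $\TSP_n$
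completely unless $\mathrm{NP}=\mathrm{coNP}$. Part (b) adds that the omitted
facets are nearly as hard to formulate as the whole polytope.

\subsection{Uniform comb inequalities}

We now let $\HH$ be arbitrary outside $\CC_{h,t}$, as in \cite{AT17}. For
$0<\rho\leqslant1$, say that $\HH$ \emph{spares a fraction $\rho$} of $\CC_{h,t}$
if, for every $C\in\CC_{h,t}$, a uniformly random permutation of the vertices maps
$C$ outside $\HH$ with probability at least $\rho$. Theorem 2 of \cite{AT17} is the
case $\rho=1$, $\mu=\xc$ of part (a) below.\footnote{In \cite{AT17} the handle must
also contain a vertex outside the teeth. The combs used in the proof of (a) have
this property, so the theorem holds under either convention.}

The proof of (a) combines the subdivided prisms of \cite{AT17} with a standard
random covering. The proof of (b) starts from Carr's method \cite{Carr} of
separating combs with a fixed number of teeth by prescribing vertices and computing
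minimum cuts. We turn it into a formulation in the manner of Martin \cite{Martin},
and we sample the prescribed vertices instead of enumerating them.

\begin{theorem}\label{thm:uniform}
Let $1\leqslant h<t\leqslant n/4$.
\begin{enumerate}
\item[(a)] If $\HH$ spares a fraction $\rho$ of $\CC_{h,t}$, then
$\mu(P_\HH)\geqslant\rho\,2^{\Omega(n/t)}$.
\item[(b)] There is a set $\HH$ with $\HH\cap\CC_{h,t}=\emptyset$ and
\[
 \xc(P_\HH)\leqslant n^{O(1)}\,\Gamma,\qquad\text{where}\quad
 \Gamma=\Bigl(\frac{\mathrm{e}^2t^2}{h(t-h)}\Bigr)^{n/t}.
\]
For $h=\lfloor t/2\rfloor$ this bound is $n^{O(1)}2^{O(n/t)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $m=2\lfloor n/(2t)\rfloor\geqslant4$. Choose $m$ disjoint paths with $t$
vertices each, called columns, and distinguish a bottom and a top end of each. The
remaining vertices are called extra. For an odd set $U$ of at least three columns,
let $C_U$ be the comb whose teeth are the columns in $U$, and whose handle consists
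of all vertices except the lowest $t-h$ vertices of each of these columns. This comb
is $(h,t)$-uniform.

Draw $N=\lceil m/\rho\rceil$ independent random permutations. The probability that
all of them map a given $C_U$ into $\HH$ is at most $\mathrm{e}^{-m}$, and there are
fewer than $2^m$ sets $U$. Hence there are $N$ permuted copies of $P_\HH$ whose
intersection $Q$ satisfies every $C_U$. We have $\TSP_n\subseteq Q$ and
$\mu(Q)\leqslant(2m/\rho)\mu(P_\HH)$.

Restrict $Q$ as follows. Set $z_e=1$ on the column edges. Set $z_e=0$ on every other
edge, unless it joins two bottom vertices or has both ends among the top and extra
vertices. Let $\bar z$ be the part of $z$ on the edges between bottom vertices, and
require $\bar z\geqslant0$. The degree equations give $\bar z(\delta(v))=1$ for each
bottom vertex $v$, and $z(\delta(T_i))=2$ for each column $T_i$. The handle of $C_U$
has $z(\delta(H))=|U|+\bar z(\delta(U))$, so $C_U$ reads
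$\bar z(\delta(U))\geqslant1$. These constraints describe $\PM_m$ by Edmonds' theorem
\cite{Edmonds}, so $\bar z\in\PM_m$.

Conversely, a perfect matching of the bottom vertices joins the columns into $m/2$
paths. These can be closed into a tour through their top ends and the extra vertices.
So the restricted set projects onto $\PM_m$. Since some facet survives, we have
$\mu(P_\HH)\geqslant1$, and therefore
\[
 \mu(\PM_m)\leqslant\frac{2m}{\rho}\,\mu(P_\HH)+\binom m2
 \leqslant\frac{m^2}{\rho}\,\mu(P_\HH).
\]
Now apply Proposition~\ref{prop:known}.

(b) Let $k$ be odd with $3\leqslant k\leqslant n/t$, and let $X,Y$ be disjoint sets of
$k$ vertices. A comb with $k$ teeth, not necessarily uniform, \emph{fits} $(X,Y)$ if
$X\subseteq H$, $Y\cap H=\emptyset$, and each tooth contains exactly one vertex of
$X$ and one of $Y$. We first show that nonnegativity and all combs fitting $(X,Y)$
have a joint formulation of size $O(n^4)$.

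For capacities $z\geqslant0$, let $\kappa_0(z)$ be the minimum capacity of a cut
separating $X$ from $Y$. For $u\in X$ and $v\in Y$, let $\kappa_{uv}(z)$ be the
minimum capacity of a cut separating $\{u,v\}$ from the rest of $X\cup Y$. We claim
that the least left-hand side of \eqref{eq:comb} over the fitting combs is
\[
 \kappa_0(z)+\min_\pi\sum_{u\in X}\kappa_{u\pi(u)}(z),
\]
where $\pi$ ranges over the bijections from $X$ to $Y$. This is clearly a lower bound.
To see that it is attained, fix $\pi$. For each $u$, choose an inclusion-minimal set
$T_u$ with $T_u\cap(X\cup Y)=\{u,\pi(u)\}$ and $z(\delta(T_u))=\kappa_{u\pi(u)}(z)$.
For $u\neq u'$ we have
\[
 z(\delta(T_u\setminus T_{u'}))+z(\delta(T_{u'}\setminus T_u))
 \leqslant z(\delta(T_u))+z(\delta(T_{u'})).
\]
The two differences meet $X\cup Y$ in the same vertices as $T_u$ and $T_{u'}$, so they
are minimizers too. Minimality forces $T_u\cap T_{u'}=\emptyset$. The sets $T_u$,
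together with a handle attaining $\kappa_0(z)$, form a fitting comb. This proves the
claim.

By duality for the assignment problem, $z\geqslant0$ therefore satisfies all fitting
combs exactly when there are real numbers $\sigma_w$, for $w\in X\cup Y$, with
\[
 \sigma_u+\sigma_v\leqslant\kappa_{uv}(z)\quad(u\in X,\ v\in Y),\qquad
 3k+1-\sum_w\sigma_w\leqslant\kappa_0(z).
\]
By the max-flow min-cut theorem, each of these $k^2+1$ conditions can be written with
flow variables and $O(n^2)$ linear inequalities. This gives the formulation of size
$O(n^4)$.

An $(h,t)$-uniform comb with $k$ teeth fits $(h(t-h))^k$ pairs $(X,Y)$, out of at most
$(\mathrm{e}n/k)^{2k}$. The function $k\mapsto(\mathrm{e}n/(kt))^{2k}$ is increasing
for $k\leqslant n/t$, so the ratio of the second number to the first is
\[
 \Bigl(\frac{\mathrm{e}n}{kt}\Bigr)^{2k}\Bigl(\frac{t^2}{h(t-h)}\Bigr)^k
 \leqslant\Gamma.
\]
There are at most $2^n(n+1)^n$ combs. By the union bound, for each $k$ there is a list
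of $O(\Gamma n\log n)$ pairs such that every $(h,t)$-uniform comb with $k$ teeth fits
one of them. Let $\HH$ consist of all facets except the trivial ones and the combs that
fit a listed pair. Then $\HH\cap\CC_{h,t}=\emptyset$, and
$\xc(P_\HH)=O(\Gamma n^6\log n)$. For $h=\lfloor t/2\rfloor$ we have
$t^2/(h(t-h))\leqslant9/2$, which gives the last assertion.
\end{proof}

In particular, when $t$ is proportional to $n$, sparing all of $\CC_{h,t}$ is
compatible with polynomial $\HH$-free extension complexity. A bound of $2^{\Omega(n)}$
that is independent of $t$ thus needs a further hypothesis on $\HH$, such as that of
Theorem~\ref{thm:main}.

For very unbalanced teeth, such as $h=1$, the exponents in the two parts of
Theorem~\ref{thm:uniform} differ by a factor of order $\log t$. We do not know which
of them is correct.

\begin{thebibliography}{99}

\bibitem{AT15} D.~Avis, H.~R. Tiwary, A generalization of extension complexity that
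captures P, Inform. Process. Lett. 115 (2015). arXiv:1402.5950.

\bibitem{AT17} D.~Avis, H.~R. Tiwary, On the H-free extension complexity of the TSP,
arXiv:1506.08311 (2015).

\bibitem{Balas} E.~Balas, Disjunctive programming and a hierarchy of relaxations for
discrete optimization problems, SIAM J. Algebraic Discrete Methods 6 (1985).

\bibitem{Carr} R.~Carr, Separating clique trees and bipartition inequalities having a
fixed number of handles and teeth in polynomial time, Math. Oper. Res. 22 (1997).

\bibitem{Edmonds} J.~Edmonds, Maximum matching and a polyhedron with 0,1-vertices,
J. Res. Nat. Bur. Standards 69B (1965).

\bibitem{FD} Y.~Finet, V.~Drouin-Touchette, Separating comb inequalities is NP-hard,
arXiv:2610.09065 (2026).

\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, R.~de Wolf,
Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015).

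\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and
Combinatorial Optimization, Springer, 1988.

\bibitem{GP} M.~Gr\"otschel, M.~W. Padberg, On the symmetric travelling salesman problem
I: Inequalities; II: Lifting theorems and facets, Math. Program. 16 (1979).

\bibitem{GPu} M.~Gr\"otschel, W.~R. Pulleyblank, Clique tree inequalities and the
symmetric travelling salesman problem, Math. Oper. Res. 11 (1986).

\bibitem{KP} R.~M. Karp, C.~H. Papadimitriou, On linear characterizations of
combinatorial optimization problems, SIAM J. Comput. 11 (1982).

\bibitem{Letchford} A.~N. Letchford, Separating a superclass of comb inequalities in
planar graphs, Math. Oper. Res. 25 (2000).

\bibitem{Martin} R.~K. Martin, Using separation algorithms to generate mixed integer
model reformulations, Oper. Res. Lett. 10 (1991).

\bibitem{MN} J.~F. Maurras, V.~H. Nguyen, A procedure of facet composition for the
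symmetric traveling salesman polytope, in: Combinatorial Optimization -- Eureka, You
Shrink!, LNCS 2570, Springer, 2003.

\bibitem{NR} D.~Naddef, G.~Rinaldi, The graphical relaxation: a new framework for the
symmetric traveling salesman polytope, Math. Program. 58 (1993).

\bibitem{OpenAI} OpenAI, Exponential PSD rank of positively shifted matching matrices,
preprint, October 2026, \texttt{github.com/openai/math}.

\bibitem{PS} C.~H. Papadimitriou, K.~Steiglitz, On the complexity of local search for
the traveling salesman problem, SIAM J. Comput. 6 (1977).

\bibitem{PP} N.~Pelleriti, S.~Pokutta, Exponential lower bounds for linear and
semidefinite formulations and their approximations via bounded independence,
arXiv:2612.35578 (2026).

\bibitem{Rothvoss} T.~Rothvo{\ss}, The matching polytope has exponential extension
complexity, J. ACM 64 (2017).

\bibitem{WW} M.~Walter, S.~Weltge, Extended formulations for radial cones,
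arXiv:1805.10325 (2018).

\bibitem{Yannakakis} M.~Yannakakis, Expressing combinatorial optimization problems by
linear programs, J. Comput. System Sci. 43 (1991).

\end{thebibliography}

\end{document}
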